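# Non-crossing Constraints Can Make the Slope Function Diverge in Functional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Crossing in functional quantile regression can be prevented by requiring the fitted quantiles of every observed curve to be ordered. We ask what this requirement does to the estimated slope function. We consider a Gaussian covariate with separated eigenvalues of order $k^{-\alpha}$, and a response whose conditional density is regular and depends on finitely many projections of the covariate. The best linear slope is assumed to vary with the quantile level, so the linear model is an approximation, although possibly a very good one. The number $m$ of estimated principal components tends to infinity, polynomially more slowly than $n^{1/(2\alpha+2)}$. Separate fits are then consistent for the best linear slopes. On a fixed grid of levels, the constrained slopes instead merge in prediction norm. In $L^2$ they contain a spurious component of order $m^{\alpha/2}/\log n$, whose exact constant we find. They converge to the composite quantile slope if and only if $m=o\{(\log n)^{2/\alpha}\}$, and diverge for $m$ of larger order. On dense grids, under standard approximation conditions, the constrained bivariate spline estimator diverges polynomially whenever its penalties, its mesh sizes and $1/m$ vanish polynomially.

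*Key words and phrases:* Bivariate splines; Composite quantile regression; Functional data analysis; Gaussian polytope; Non-crossing quantiles.

## 1. Introduction

Functional quantile regression describes the conditional quantiles of a scalar $Y$, given a random curve $X$ on $\mathscr T=[0,1]$, by

$$Q_Y(u\mid X)=c(u)+\int_{\mathscr T}X(t)\beta(t,u)\,dt. \tag{1.1}$$

A plot of the estimated surface $\beta(t,u)$ is used to decide which parts of the curve matter for which parts of the response distribution.

One may fit each level $u$ separately on the first $m$ functional principal components (FPCs), and then sort any fitted quantiles that cross. Sorting leaves the slope estimate unchanged. Partly for this reason, Hu et al. (2024) fit all levels together and constrain the fitted quantiles to be ordered at each observed curve. Their limit theory concerns the estimator without these constraints, under an exact model. It leaves open what the constraints do to the slope.

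For a Gaussian curve, two affine functionals with different slopes cross with positive probability. Thus, once the slope depends on $u$, model (1.1) is an approximation and the constraints eventually bind. One would expect the estimator to approach the best fit that never crosses, which has a common slope at all levels.

In this paper, we show that this expectation is correct for the fitted values but can fail badly for the slope. We work with Gaussian curves under conditions (A1)–(A4) below, and assume that the best linear slope varies with the level. On a fixed grid, we obtain the exact asymptotic size of the differences between slopes, and a sharp polylogarithmic threshold for $m$. We then prove polynomial divergence on dense grids, including for the penalized spline estimator with polynomial tuning. The reason is that an estimator with many components can move slightly in irrelevant directions to relieve the constraints at the most extreme curves. These moves cost little in check loss, but they are large in $L^2$.

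Model (1.1) was introduced by Cardot et al. (2005), and Kato (2012) obtained minimax rates for separate FPC fits. Constraints at the observations were used by Takeuchi et al. (2006). In a correct model of fixed dimension, Bondell et al. (2010) showed that non-crossing constraints leave the limit distribution unchanged. Angrist et al. (2006) studied unconstrained fits under misspecification. The closest statistical work is that of Szendrei et al. (2024). They interpret constraints on a box as fused shrinkage, and recover composite quantile regression (Zou and Yuan, 2008) as the box is inflated. Their number of covariates is fixed, whereas the divergence found here comes from its growth.

Our proofs involve a linear program with $n$ Gaussian constraints in $m$ variables. Bakhshi et al. (2024) found its value to first order when $n/m\to\infty$. Stojnic (2024) found its limit at a fixed ratio $n/m$ by Gaussian comparison. We also use Gaussian comparison (Gordon, 1988; Thrampoulidis et al., 2014). We need the second-order term and the shape of every near-optimal solution, because the spurious component is invisible at first order.

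Section 2 defines the estimators, and Section 3 states the results. Section 4 applies them to a location-scale model, and Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Estimators and Their Targets

### 2.1 Estimation Procedure

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H=L^2(\mathscr T)$. Let $\Sigma$ be the covariance operator of $X$, with eigenpairs $(\kappa_k,\phi_k)$. The prediction norm is $\|\beta\|_\Sigma=\langle\Sigma\beta,\beta\rangle^{1/2}$. Given observations $(Y_i,X_i)$, $i\le n$, let $(\hat\kappa_k,\hat\phi_k)$ be the eigenpairs of the sample covariance $\hat\Sigma$. Let $\hat\Pi$ be the projection onto $\hat H_m=\operatorname{span}(\hat\phi_1,\dots,\hat\phi_m)$.

Take levels $u_1<\dots<u_K$ in $\mathscr A=[u_-,u_+]\subset(0,1)$, and put $\rho_u(y)=y(u-1\{y<0\})$. The constrained FPC estimator $(\hat c_r,\hat\beta_r)_{r\le K}$ is any minimizer, over $c_r\in\mathbb R$ and $\beta_r\in\hat H_m$, of

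$$\frac1{nK}\sum_{r=1}^K\sum_{i=1}^n\rho_{u_r}\big(Y_i-c_r-\langle X_i-\bar X,\beta_r\rangle\big) \tag{2.1}$$

subject to

$$c_r+\langle X_i-\bar X,\beta_r\rangle\le c_{r+1}+\langle X_i-\bar X,\beta_{r+1}\rangle,\qquad i\le n,\ r<K. \tag{2.2}$$

The separate estimator $\tilde\beta_u$ is obtained from (2.1) with the single level $u$.

The constrained spline estimator of Hu et al. (2024) uses a triangulation $\Delta$ of $\Omega=\mathscr T\times\mathscr A$, with longest edge $|\Delta|$. Let $S_d^q(\Delta)$ be the space of $C^q$ piecewise polynomials of degree $d$ on $\Delta$. In (2.1) and (2.2), set $c_r=c(u_r)$ and $\beta_r=\hat\Pi s(\cdot,u_r)$, where $c$ is a univariate spline and $s\in S_d^q(\Delta)$. Add the penalty

$$\lambda_1\|s\|_{L^2(\Omega)}^2+\lambda_2\sum_{\Lambda\in\Delta}\int_\Lambda(s_{tt}^2+2s_{tu}^2+s_{uu}^2). \tag{2.3}$$

We denote any minimizing surface by $\hat s$.

### 2.2 Population Targets

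The estimators use centered curves, so we take $EX=0$. The *best linear slope* $\beta_u$, together with an intercept $c_u$, minimizes

$$E\{\rho_u(Y-c-\langle X,\beta\rangle)-\rho_u(Y)\}.$$

It equals $\beta(\cdot,u)$ when (1.1) is exact. The *composite fit* $(c_1^\circ,\dots,c_K^\circ,b)$ minimizes the sum of these risks over $u_1,\dots,u_K$, with a common slope $b$. Put $g_r=c^\circ_{r+1}-c^\circ_r$.

For $r<K$, let $\eta_r$ be the population least squares slope, on $X$, of

$$\sum_{r'>r}\big[u_{r'}-1\{Y\le c^\circ_{r'}+\langle X,b\rangle\}\big].$$

We call $r$ *active* if $\eta_r\ne0$, and then put $\psi_r=\eta_r/\|\eta_r\|_\Sigma$. Under the conditions below, these objects exist uniquely and $g_r>0$. Some $r$ is active exactly when $\beta_{u_1},\dots,\beta_{u_K}$ are not all equal; see Section S1.

## 3. Theoretical Results

We use the following conditions. The letter $C$ denotes a positive constant that may change between occurrences.

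(A1) The observations are independent copies of $(Y,X)$. The curve $X$ is Gaussian, and $\{\phi_k\}$ is a basis of $H$.

(A2) For some $\alpha>1$ and all $k$, we have $C^{-1}k^{-\alpha}\le\kappa_k\le Ck^{-\alpha}$ and $\kappa_k-\kappa_{k+1}\ge C^{-1}k^{-\alpha-1}$.

(A3) The conditional density $f(y\mid X)$ is at most $C$, and is positive and continuous in $y$. It depends on $X$ only through $\langle X,\psi\rangle$, $\psi\in\Psi$, for a finite-dimensional subspace $\Psi\subset H$.

(A4) The nonrandom truncation level satisfies $m\to\infty$ and $m\le n^{\gamma_0}$, for some $\gamma_0<1/(2\alpha+2)$.

Condition (A2) is the eigenvalue condition of Kato (2012) and Hu et al. (2024). Condition (A4) includes their optimal choice $m\asymp n^{1/(\alpha+2\zeta)}$, where $\zeta>\alpha/2+1$. The functions in $\Psi$ may have infinitely many nonzero FPC coefficients. Limits of random quantities are in probability.

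We first record that nothing goes wrong without the constraints.

**Proposition 1.** *Under (A1)–(A4), $\|\tilde\beta_u-\beta_u\|\to0$ for each $u\in\mathscr A$.*

Let $\Phi$ be the standard normal distribution function, and define

$$R_k=\Phi^{-1}(1-k/n),\qquad \omega_m=\frac1m\sum_{k=1}^m\kappa_k^{-1}.$$

Then $R_m^2\sim2\log(n/m)$ and $\omega_m\asymp m^\alpha$. The next theorem describes the constrained FPC estimator on a fixed grid.

**Theorem 1.** *Assume (A1)–(A4). Fix $u_1,\dots,u_K$, and suppose that $\beta_{u_1},\dots,\beta_{u_K}$ are not all equal. Write $R=R_m$.*

*(1) We have $\max_r\|\hat\beta_r-b\|_\Sigma\to0$. For every active $r$,*

$$\|R(\hat\beta_{r+1}-\hat\beta_r)-g_r\psi_r\|_\Sigma\to0.$$

*(2) For every active $r$,*

$$\|\hat\beta_{r+1}-\hat\beta_r\|^2=\{1+o_p(1)\}\,g_r^2\left(\frac{\|\psi_r\|^2}{R^2}+\frac{2\omega_m}{R^4}\right). \tag{3.1}$$

*(3) We have $\max_r\|\hat\beta_r-b\|\to0$ if and only if $m=o\{(\log n)^{2/\alpha}\}$. If $m/(\log n)^{2/\alpha}\to\infty$, then $\max_r\|\hat\beta_r\|\to\infty$.*

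*(4) For every active $r$, the conditional probability, given the data, that the fitted quantiles at $u_r$ and $u_{r+1}$ cross at an independent new curve is $\{1+o_p(1)\}m/n$.*

**Remark 1.** To first order, the prediction norm of an active difference is $g_r/R$. It does not involve the size of $\eta_r$, which measures how strongly the data favor different slopes.

**Remark 2.** Formula (3.1) gives three regimes for an active difference. If $m^\alpha\ll\log n$, it has the shape of $\psi_r$. If $\log n\ll m^\alpha\ll\log^2n$, it tends to zero but is dominated by the spurious component. If $m^\alpha\gg\log^2n$, it diverges.

We next let the levels be equally spaced from $u_-$ to $u_+$, with $K$ growing. Refining the grid does not change the exponent of divergence.

**Theorem 2.** *Assume (A1)–(A3), and suppose that $\beta_u$ is not constant on $\mathscr A$. Let $m=\lfloor n^\gamma\rfloor$ with $0<\gamma<1/(2\alpha+2)$, and use $K\ge\log n$ equally spaced levels. Then*

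$$\frac1K\sum_{r=1}^K\|\hat\beta_r\|=m^{\alpha/2+o_p(1)}.$$

For the spline estimator we need two approximation conditions.

(A5) For some $\varrho>0$ and all $J\ge1$, $E\|X-\mathcal C_JX\|^2\le CJ^{-\varrho}$, where $\mathcal C_J$ projects onto the span of $\cos(\pi jt)$, $0\le j\le J$.

(A6) The integers $d\ge3q+2$ and $q\ge0$ are fixed. The angles of $\Delta$ are bounded away from zero, and each triangle has diameter at least $1/K$. The intercept splines have a fixed positive degree and equally spaced knots with spacing $h_0$.

Condition (A5) holds when the covariance function is Hölder continuous.

**Theorem 3.** *Assume (A1)–(A6), use equally spaced levels, and suppose that $\beta_u$ is not constant on $\mathscr A$. Suppose that $\lambda_1,\lambda_2\ge0$ and that, for some $\nu>0$,*

$$\max(\lambda_1,\lambda_2,|\Delta|,h_0,1/m)\le n^{-\nu}.$$

*Then there is $\nu'>0$ such that $P(\|\hat s\|_{L^2(\Omega)}\ge n^{\nu'})\to1$.*

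**Remark 3.** The penalty parameters may depend on the data, provided that they obey the stated bound. The rates for $m$, $|\Delta|$, $\lambda_1$ and $\lambda_2$ in Theorem 1 and Remark 1 of Hu et al. (2024) obey it. There is no conflict with their theorem, which assumes an exact model and does not impose (2.2).

## 4. Application

Let $X$ be Brownian motion, let $b_0,\psi\in H$ with $\psi\ne0$, and let

$$Y=\langle X,b_0\rangle+\max(1+\langle X,\psi\rangle,\,1/2)\,\varepsilon,$$

where $\varepsilon$ is standard normal and independent of $X$. Conditions (A1)–(A3) and (A5) hold with $\alpha=2$. Model (1.1) is exact, with slope $b_0+\Phi^{-1}(u)\psi$, at every curve with $\langle X,\psi\rangle\ge-1/2$. The remaining curves have arbitrarily small probability when $\psi$ is small.

Take the two levels $u<1/2$ and $1-u$. By symmetry, $b=b_0$ and $c_2^\circ=-c_1^\circ>0$. The conditional mean of $u_2-1\{Y\le c_2^\circ+\langle X,b\rangle\}$ is a nonconstant nondecreasing function of $\langle X,\psi\rangle$. Hence $\eta_1$ is a positive multiple of $\psi$, and the pair is active.

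Here $\omega_m\sim\pi^2m^2/3$. If (A4) holds and $m^2/\log n\to\infty$, Theorem 1 gives

$$\|\hat\beta_2-\hat\beta_1\|=\{1+o_p(1)\}\frac{\pi g_1}{\sqrt6}\cdot\frac{m}{\log(n/m)}.$$

The constrained slopes therefore diverge once $m/\log n\to\infty$, while the separate fits converge. The constant does not vanish as the heteroscedasticity weakens, since $g_1\to2\Phi^{-1}(1-u)$ as $\psi\to0$.

## 5. Conclusions and Discussion

Under our conditions, ordering the quantiles at the observed curves has two effects. It removes the dependence on $u$ that matters for prediction. With more than polylogarithmically many components, it also creates a dependence on $u$ that is unbounded in $L^2$.

A small crossing probability does not itself force the second effect. In Section S3 we use a population fit subject to $R_m\|\beta_{r+1}-\beta_r\|_\Sigma\le c_{r+1}-c_r$. Its active pairs also cross with probability $m/n$, yet its slopes converge to $b$ in $L^2$. A sample version of this constraint is a natural alternative, which we have not analyzed.

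The results are asymptotic, with logarithmic rates. They do not describe samples in which the best linear quantiles cross at no observed curve. The exact constant is proved only for a fixed grid without penalties. Non-Gaussian curves and a data-driven choice of $m$ remain open.

## Supplementary Materials

### S1. Preliminaries

Let $z=(\langle X,\phi_k\rangle/\sqrt{\kappa_k})_{k\ge1}$, a sequence of independent standard normal variables. Write $|\cdot|$ for the Euclidean or $\ell^2$ norm. We regard $\mathbb R^k$ as a subspace of $\ell^2$, with projection $P_k$. Define

$$B\theta=\sum_k\theta_k\phi_k/\sqrt{\kappa_k},\qquad \hat B\theta=\sum_{k\le m}\theta_k\hat\phi_k/\sqrt{\kappa_k},$$

the first whenever the series converges in $H$. Signs are chosen so that $\langle\hat\phi_k,\phi_k\rangle\ge0$. Then $\|B\theta\|_\Sigma=|\theta|$, and $\|\hat B\theta\|=\|B\theta\|$ on $\mathbb R^m$.

Let $z_i\in\mathbb R^m$ contain the first $m$ standardized scores of $X_i$, and let $\hat z_i=\hat B^*(X_i-\bar X)$. For $\xi=(c,\theta)$, put

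$$L_u(\xi)=E\{\rho_u(Y-c-z^T\theta)-\rho_u(Y)\}.$$

Let $\hat L_u$ be the sample version based on $(Y_i,\hat z_i)$. With $\beta_r=\hat B\theta_r$, constraint (2.2) becomes

$$h(\theta_{r+1}-\theta_r)\le c_{r+1}-c_r,\qquad h(v)=\max_i(-\hat z_i^Tv).$$

The function $h$ is convex and positively homogeneous. It is nonnegative because $\sum_i\hat z_i=0$.

**Lemma 1.** *Uniformly in $u\in\mathscr A$, the function $L_u$ is convex and Lipschitz, has a Lipschitz gradient, and satisfies $L_u(\xi)\ge|\xi|/C-C$. For $\xi$ in a bounded set and all $\xi'$,*

$$C^{-1}\min(|\xi'|^2,|\xi'|)\le L_u(\xi+\xi')-L_u(\xi)-\nabla L_u(\xi)^T\xi'\le C|\xi'|^2. \tag{S1}$$

*Proof.* Let $Q=c+z^T\theta$, and define $Q'$ from $\xi'$ in the same way. Let $F$ be the conditional distribution function of $Y$. The gradient is $E[(1,z)\{F(Q\mid X)-u\}]$, which is bounded and Lipschitz by Bessel's inequality. The middle term of (S1) equals

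$$E\int_0^{Q'}\{F(Q+y\mid X)-F(Q\mid X)\}\,dy.$$

This gives convexity and the upper bound.

The Paley–Zygmund inequality gives $P(|Q'|\ge|\xi'|/2)\ge3/16$. Uniformly over $|\xi'|\le1$, choose $y_0$ with $P(|Q|+|Q'|>y_0)\le1/16$. Then choose $\epsilon>0$ with $P\{\min_{|y|\le y_0}f(y\mid X)<\epsilon\}\le1/16$. The middle term of (S1) is at least $\epsilon|\xi'|^2/128$. Convexity extends the lower bound to $|\xi'|>1$.

Finally, with $u_*=\min(u_-,1-u_+)$,

$$\rho_u(Y-Q)-\rho_u(Y)\ge u_*|Q|-2\min(|Y|,|Q|).$$

Here $E|Q|\ge3|\xi|/32$ and $E\min(|Y|,|Q|)\le y+|\xi|P(|Y|>y)^{1/2}$. Take $y$ large. ∎

Lemma 1 gives unique minimizers of $L_u$, and of finite sums of these risks, over nonempty closed convex sets. Let $\Theta=B^{-1}\Psi$ and $\Theta_m=P_m\Theta$. If $\theta\perp\Theta$, then $z^T\theta$ is centered and independent of $Y$ and the projections of $z$ on $\Theta$, jointly. By Jensen's inequality, projecting a slope onto $\Theta$ does not increase $L_u$. Thus $\beta_u$ and $b$ belong to $\Psi$, and so does $\eta_r$ by the same independence.

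A vector of $\mathbb R^m$ that is orthogonal to $\Theta_m$ is also orthogonal to $\Theta$. Hence projection from $\mathbb R^m$ onto $\Theta_m$ does not increase $L_u$ either. Since $\Theta$ is finite-dimensional,

$$\theta^{(m)}\in\Theta_m,\quad\theta^{(m)}\to\theta\in\Theta\quad\Longrightarrow\quad\|B\theta^{(m)}-B\theta\|\to0. \tag{S2}$$

The intercept $c_r^\circ$ is the $u_r$-quantile of the continuous variable $Y-\langle X,b\rangle$, so $g_r>0$. At the composite fit, the gradient of $\sum_rL_{u_r}$ with respect to the increment $\theta_{r+1}-\theta_r$ is $-B^{-1}\eta_r$. Its gradients with respect to the intercepts and the common slope vanish. So no index is active exactly when the composite fit is the unrestricted minimizer, as claimed in Section 2.2.

Below, $\iota$ denotes a positive exponent that may decrease between occurrences.

**Lemma 2.** *With probability tending to one, for all $u$ and all $\xi=(c,\theta)\in\mathbb R^{1+m}$,*

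$$\|(\hat B-B)\theta\|\le n^{-\iota}|\theta|,\qquad\max_i|\hat z_i-z_i|\le n^{-\iota},\qquad|\hat L_u(\xi)-L_u(\xi)|\le n^{-\iota}|\xi|.$$

*Proof.* We follow the perturbation argument of Hall and Horowitz (2007). The operator $\mathcal E=\hat\Sigma-\Sigma$ has norm $O_p(n^{-1/2})=o_p(m^{-\alpha-1})$. The identity $(\hat\kappa_k-\kappa_j)\langle\hat\phi_k,\phi_j\rangle=\langle\mathcal E\hat\phi_k,\phi_j\rangle$ then gives, uniformly in $k\le m$,

$$\|\hat\phi_k-\phi_k\|^2\le2\sum_{j\ne k}\langle\hat\phi_k,\phi_j\rangle^2\le16\sum_{j\ne k}\frac{\langle\mathcal E\phi_k,\phi_j\rangle^2}{(\kappa_k-\kappa_j)^2}+o_p(1)\|\hat\phi_k-\phi_k\|^2.$$

The numerators have mean at most $\kappa_j\kappa_k/n$. By (A2), splitting the last sum at $k/2$ and $2k$ bounds its mean by $Ck^2/n$. Therefore

$$\sum_{k\le m}\kappa_k^{-1}\|\hat\phi_k-\phi_k\|^2=O_p(m^{\alpha+3}/n).$$

This proves the first bound, since $\alpha+3<2\alpha+2$. The second follows from $\max_i\|X_i\|=O_p(\sqrt{\log n})$ and $|\bar z|=O_p(\sqrt{m/n})$.

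For the third, replace $\hat z_i$ by $z_i$ and use

$$\rho_u(Y-Q)-\rho_u(Y)=Q\int_0^1(1\{Y\le vQ\}-u)\,dv.$$

It suffices to bound the centered sample mean of $(1,z_i)(1\{Y_i\le c+z_i^T\theta\}-u)$, uniformly in $(c,\theta,u)$. The half-spaces involved have VC dimension $O(m)$. By the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1), the supremum of each coordinate has mean square $O(m/n)$. The vector supremum is thus $O_p(m/\sqrt n)$. ∎

**Proof of Proposition 1.** We work with $(c,\beta)\in\mathbb R\times H$, and absorb the centering in the intercept. On bounded subsets of this space, symmetrization and contraction show that the sample and population risks differ uniformly by $O_p(n^{-1/2})=o_p(\kappa_m)$. On such sets, also $\|\beta\|_\Sigma^2=\langle\hat\Sigma\beta,\beta\rangle+o_p(\kappa_m)$. Moreover, $\hat\kappa_m/\kappa_m\to1$.

Put $\beta'=\hat\Pi\beta_u$. Each fixed eigenfunction is consistently estimated, so $\|\beta'-\beta_u\|\to0$. Since $\beta'-\beta_u\perp\hat H_m$, we get $\|\beta'-\beta_u\|_\Sigma^2=o_p(\kappa_m)$. By (S1), the excess risk at $(c_u,\beta')$ is $o_p(\kappa_m)$.

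Fix $\epsilon\in(0,1)$. If $\beta\in\hat H_m$ and $|c-c_u|^2+\|\beta-\beta'\|^2=\epsilon^2$, the same bounds give excess risk at least $\kappa_m\{\epsilon^2/C-o_p(1)\}$, uniformly. By convexity, every sample minimizer lies inside this sphere with probability tending to one. ∎

### S2. The Convex Hull of the Scores

We use the following comparison (Gordon, 1988; Thrampoulidis et al., 2014, Theorem II.1 and inequality (21)). Let $Z\in\mathbb R^{n\times p}$, $U\in\mathbb R^n$ and $V\in\mathbb R^p$ have independent standard normal entries. For nonempty compact sets $W,\mathcal Y$ and a fixed vector $a$, put

$$\Gamma=\min_{w\in W}\max_{y\in\mathcal Y}y^T(a+Zw),\qquad\Gamma'=\min_{w\in W}\max_{y\in\mathcal Y}\{y^T(a+|w|U)-|y|V^Tw\}.$$

Then $P(\Gamma\le t)\le2P(\Gamma'\le t)$ for every $t$. If both sets are convex, also $P(\Gamma>t)\le2P(\Gamma'>t)$.

**Lemma 3.** *Let $k\to\infty$ with $k\le m$, let $R=R_k$, and let $e\in\mathbb R^k$ be a nonrandom unit vector. For $w\in\mathbb R^k$ orthogonal to $e$, define $T(w)$ by*

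$$h(e+w/R)=R+T(w)/R.$$

*With probability tending to one, $T$ attains its minimum in $\{|w|\le2\}$. Moreover, $\inf T\to1$. If a random $\hat w$ satisfies $T(\hat w)\le1+o_p(1)$, then*

$$\hat w^TM\hat w=\frac2k\operatorname{tr}M+o_p(1),\qquad v^T\hat w=o_p(1) \tag{S3}$$

*for all nonrandom sequences of symmetric matrices $M$ and vectors $v$ with $\|M\|_{\mathrm{op}}\le1$ and $|v|\le1$.*

*Proof.* By Lemma 2, uniformly on $|w|\le2$,

$$T(w)=\max_i(x+Zw)_i+o_p(1),\qquad x_i=R(-z_i^Te-R).$$

Here $Z$ is a standard Gaussian matrix acting on $e^\perp\cap\mathbb R^k$, independent of $x$. We apply the comparison conditionally on $x$, with $a_i=x_i-\tau$ for a fixed $\tau$.

Define

$$\mathcal F_n(t,\tau)=\Big\{\frac1k\sum_{i=1}^n(x_i+tU_i-\tau)_+^2\Big\}^{1/2}.$$

The variable $x_i+tU_i$ has law $N(-R^2,R^2+t^2)$. Its standardized threshold $y=(R^2+\tau)/(R^2+t^2)^{1/2}$ satisfies $y^2=R^2+2\tau-t^2+o(1)$. As $y\to\infty$, we have $E(U_1-y)_+^p\sim p!\,y^{-p}\{1-\Phi(y)\}$. Consequently,

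$$\frac nkE(x_i+tU_i-\tau)_+^p\to p!\exp(t^2/2-\tau).$$

The cases $p=2,4$ and Chebyshev's inequality give

$$\mathcal F_n(t,\tau)\to\mathcal F(t,\tau):=\sqrt2\exp(t^2/4-\tau/2).$$

Since $\mathcal F_n$ is convex in $t\in\mathbb R$, the convergence is uniform on $[0,2]$. Put $\bar V=V/\sqrt k$, so that $|\bar V|\to1$.

First take $W=\{|w|\le2\}$, $\mathcal Y=\{y\ge0:|y|\le1\}$ and $\tau>1$. Then

$$\Gamma=\min_W|(a+Zw)_+|,\qquad\Gamma'\le\sqrt k\min_W\{\mathcal F_n(|w|,\tau)-\bar V^Tw\}_+.$$

At $w=\sqrt2\bar V$, the expression in braces tends to $\sqrt2\exp\{(1-\tau)/2\}-\sqrt2<0$. Thus $P(\Gamma>0)\to0$. As $\tau>1$ is arbitrary, $\min_{|w|\le2}T\le1+o_p(1)$.

Next let $W$ be any nonrandom compact subset of that ball, and take $\mathcal Y=\{y\ge0:|y|=1\}$. If $\max_i(x+Zw)_i\le\tau$ for some $w\in W$, then $\Gamma\le0$. With probability tending to one,

$$\Gamma'=\sqrt k\min_W\{\mathcal F_n(|w|,\tau)-\bar V^Tw\}.$$

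The inequality $\exp(y)\ge1+y$ gives $\mathcal F(t,1)\ge(t^2+2)/\sqrt8$. Therefore

$$\frac{\Gamma'}{\sqrt k}\ge\frac{\operatorname{dist}(\sqrt2\bar V,W)^2}{\sqrt8}+\min_{0\le t\le2}\{\mathcal F(t,\tau)-\mathcal F(t,1)\}+o_p(1).$$

Taking the whole ball and $\tau<1$ shows that $\min_{|w|\le2}T\to1$.

Now suppose that $\operatorname{dist}(\sqrt2\bar V,W)$ exceeds a positive constant with probability tending to one. The last display then gives a constant $\tau'>1$ such that $P(\min_WT>\tau')\to1$. This applies to the sphere $|w|=2$, and convexity of $T$ extends the bound to all $|w|\ge2$. It also applies to the subsets of the ball on which either relation in (S3) fails by at least a fixed $\epsilon$. Indeed, $\sqrt2\bar V$ satisfies (S3) by Chebyshev's inequality, and both functionals are uniformly Lipschitz on the ball. ∎

The next lemma shows that a slope with smaller $L^2$ norm faces a stricter constraint.

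**Lemma 4.** *With probability tending to one, $|v|\le2h(v)/\sqrt{\log n}$ for all $v\in\mathbb R^m$. If $j=\lfloor n^{\gamma'}\rfloor$ with $0<\gamma'\le1/2$, then, uniformly in $v\in\mathbb R^m$,*

$$|v|\le\{1+o_p(1)\}h(v)/R_j+j^{-\alpha/2}\|Bv\|. \tag{S4}$$

*Proof.* Let $W=\{v\in\mathbb R^m:|v|=1,\ \|Bv\|\le j^{\alpha/2}\}$. Let $Z$ have rows $-z_i^T$, and take $a=0$. Let $\mathcal Y$ consist of the vectors with $j$ entries equal to $1/j$ and all other entries zero. Then $\min_Wh\ge\Gamma-o_p(1)$ and

$$\Gamma'\ge U_{(j)}-j^{-1/2}\max_WV^Tv,$$

where $U_{(j)}=\{1+o_p(1)\}R_j$ is the $j$th largest entry of $U$. By (A2),

$$\max_WV^Tv\le\Big(\sum_{k\le\min(j,m)}V_k^2\Big)^{1/2}+j^{\alpha/2}\Big(\sum_{j<k\le m}\kappa_kV_k^2\Big)^{1/2}=O_p(\sqrt j).$$

Thus $\min_Wh\ge\{1-o_p(1)\}R_j$. For unit vectors outside $W$, (S4) is immediate, and homogeneity gives the general case. When $\gamma'=1/2$, the set $W$ is eventually the whole unit sphere and $R_j\sim\sqrt{\log n}$. This proves the first claim. ∎

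### S3. Proof of Theorem 1

Write $\xi=(\xi_1,\dots,\xi_K)$ and $L(\xi)=\sum_rL_{u_r}(\xi_r)$. We use the coordinates $\xi_1$, $a_r=c_{r+1}-c_r$ and $\delta_r=\theta_{r+1}-\theta_r$.

*Step 1: a nonrandom approximation.* Let $\xi^*$ minimize $L$ over $\theta_r\in\mathbb R^m$, subject to $R|\delta_r|\le a_r$ for all $r$. Projection onto $\Theta_m$ preserves these constraints, so $\theta_r^*\in\Theta_m$.

Let $\xi^\circ$ be the composite fit. Its truncation to $m$ components is feasible, so $L(\xi^*)\le L(\xi^\circ)+o(1)$. By Lemma 1, $\xi^*$ is bounded, and hence $|\delta_r^*|=O(1/R)$. Replacing every $\theta_r^*$ by $\theta_1^*$ changes $L$ by $o(1)$. Applying (S1) among fits with a common slope gives $\xi^*\to\xi^\circ$. In particular, $a_r^*\to g_r>0$ and

$$N_r^*:=-P_m\nabla_{\delta_r}L(\xi^*)\to B^{-1}\eta_r.$$

Put $\mu_r=|N_r^*|$. Optimality over the cone $\{R|\delta_r|\le a_r\}$ gives $\partial_{a_r}L\ge\mu_r/R$ and $a_r^*\partial_{a_r}L=N_r^{*T}\delta_r^*$ at $\xi^*$. Since $a_r^*>0$, it follows that $\partial_{a_r}L=\mu_r/R$. It also follows that there are nonrandom unit vectors $e_r\in\mathbb R^m$ with

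$$N_r^*=\mu_re_r,\qquad\delta_r^*=s_r^*e_r,\qquad0\le s_r^*\le a_r^*/R,\qquad\mu_r(a_r^*/R-s_r^*)=0.$$

The gradient in $\xi_1\in\mathbb R^{1+m}$ vanishes. Hence every fit with slopes in $\mathbb R^m$ satisfies

$$L(\xi)-L(\xi^*)=\sum_{r<K}\mu_r(a_r/R-e_r^T\delta_r)+D(\xi), \tag{S5}$$

where $D(\xi)\asymp|\xi-\xi^*|^2$ on bounded sets.

*Step 2: a feasible competitor.* Let $T_r$ be the function of Lemma 3 for $k=m$ and $e=e_r$. Let $\tau_r=1+o_p(1)$ be its minimum, attained at $w_r$ with $|w_r|\le2$. Set

$$\xi_1=\xi_1^*,\qquad\delta_r=s_r^*(e_r+w_r/R),\qquad a_r=a_r^*+s_r^*\tau_r/R.$$

This fit satisfies (2.2), because $h(\delta_r)=s_r^*(R+\tau_r/R)\le a_r$. It lies within $O_p(R^{-2})$ of $\xi^*$.

Comparison with the feasible fit $0$, using Lemmas 1 and 2, shows that the estimator satisfies $|\hat\xi|\le C$ with probability tending to one. Comparison with the fit just constructed then gives

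$$L(\hat\xi)-L(\xi^*)\le R^{-2}\sum_r\mu_rs_r^*\tau_r+O_p(R^{-4}). \tag{S6}$$

*Step 3: the estimator nearly minimizes $T_r$.* Put $\hat s_r=(e_r^T\hat\delta_r)_+$ and

$$\epsilon_r=\hat a_r/R-e_r^T\hat\delta_r-\hat s_r\tau_r/R^2.$$

If $\hat s_r=0$, then $\epsilon_r\ge0$ because $\hat a_r\ge0$. Otherwise write $\hat\delta_r=\hat s_r(e_r+\hat w_r/R)$ with $\hat w_r\perp e_r$. Feasibility gives

$$\epsilon_r\ge\hat s_r\{T_r(\hat w_r)-\tau_r\}/R^2\ge0. \tag{S7}$$

Since $|\hat s_r-s_r^*|\le C|\hat\xi-\xi^*|$, relations (S5) and (S6) imply

$$\sum_r\mu_r\epsilon_r+C^{-1}|\hat\xi-\xi^*|^2\le O_p(R^{-2})|\hat\xi-\xi^*|+O_p(R^{-4}).$$

Therefore

$$|\hat\xi-\xi^*|=O_p(R^{-2}),\qquad\mu_r\epsilon_r=O_p(R^{-4}). \tag{S8}$$

Let $r$ be active. Then $\mu_r$ has a positive limit, $e_r\in\Theta_m$ for large $n$, $e_r\to B^{-1}\psi_r$, and $R\hat s_r\to g_r$. By (S7) and (S8), $T_r(\hat w_r)\le\tau_r+O_p(1/R)$. Thus $\hat w_r$ satisfies (S3), and in particular $|\hat w_r|^2\to2$. Part (1) follows from these facts and Lemma 2.

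*Step 4: the remaining assertions.* Apply (S3) with $M=\kappa_m\operatorname{diag}(\kappa_1^{-1},\dots,\kappa_m^{-1})$, and with $v$ the unit vector along $Me_r$. Since $\kappa_m\omega_m\asymp1$,

$$\|B\hat w_r\|^2=\{2+o_p(1)\}\omega_m,\qquad\langle Be_r,B\hat w_r\rangle=o_p(\omega_m^{1/2}\|Be_r\|).$$

By (S2), $Be_r\to\psi_r$ in $H$. Expanding

$$\|\hat\beta_{r+1}-\hat\beta_r\|^2=\hat s_r^2\|Be_r+B\hat w_r/R\|^2$$

proves part (2).

For every $r$, relations (S2) and (S8) and Lemma 2 give $\|\hat\beta_r-b\|=O_p(m^{\alpha/2}R^{-2})+o_p(1)$. This proves sufficiency in part (3). Necessity and divergence follow from (3.1).

For an active $r$, the definition of $\epsilon_r$ and (S8) give $\hat a_r/\hat s_r=R+\{1+o_p(1)\}/R$. Also, $|\hat\delta_r|/\hat s_r=1+\{1+o_p(1)\}/R^2$. Given the data, the difference between the two fitted quantiles at a new curve is normal. Its mean is $\hat a_r+O_p(n^{-\iota})$, and its standard deviation is $|\hat\delta_r|+O_p(n^{-\iota})$. Their ratio is $R+o_p(1/R)$. The crossing probability is therefore $\{1+o_p(1)\}\{1-\Phi(R)\}$, which proves part (4). ∎

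### S4. Proofs of Theorems 2 and 3

Integrals are over $\mathscr A$ unless stated otherwise. Divide $\mathscr A$ into $K$ equal cells, and identify a fit on the grid with the corresponding step function. Define

$$L(\xi)=\int L_u\{\xi(u)\}\,du,\qquad\hat L(\xi)=\frac{u_+-u_-}{K}\sum_r\hat L_{u_r}(\xi_r).$$

We have $L_u(\xi)-L_{u'}(\xi)=(u'-u)c$, and $K\ge\log n$ eventually in both theorems. By Lemma 2, with probability tending to one, all such step functions satisfy

$$|\hat L(\xi)-L(\xi)|\le\frac C{\log n}\int|\xi|. \tag{S9}$$

Let $\xi^\circ(u)=(c^\circ(u),\theta^\circ)$ minimize $L$ among paths with constant slope. It exists because $\int\min_cL_u(c,\theta)\,du$ is continuous and coercive, and may be minimized over $\Theta$. The function $c^\circ$ is the quantile function of $Y-z^T\theta^\circ$. That variable has a positive continuous density, so $c^\circ$ has a positive continuous derivative $\dot c$. Put

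$$G(u)=-\nabla_\theta L_u\{\xi^\circ(u)\},\qquad N(u)=\int_u^{u_+}G,\qquad A=\int|N|\dot c.$$

Then $G$ is continuous and $\int G=0$. If $A=0$, then $G\equiv0$ and $\beta_u$ is constant. Hence $A>0$. For any integrable path,

$$L(\xi)=L(\xi^\circ)-\int G^T\theta+\int D_u, \tag{S10}$$

where $D_u\ge0$ is the remainder in (S1) at $\xi^\circ(u)$ with increment $\xi(u)-\xi^\circ(u)$.

Let $k=\lfloor n^\gamma\rfloor\le m$ and $R=R_k$. For Theorem 2 we take $k=m$. For Theorem 3, the exponent $\gamma$ is chosen in Step 2.

*Step 1: a competitor with $k$ components.* Fix $\epsilon\in(0,1/3)$. There are finitely many unit vectors $e_l$ of finite support, and polynomials $\chi_l\ge0$ on $\mathscr A$, such that

$$\sum_l\chi_l\le(1-\epsilon)\dot c,\qquad\int N^T\sum_l\chi_le_l\ge(1-3\epsilon)A.$$

To obtain them, take a continuous partition of unity $\{\pi_l\}$ with short supports. Choose $e_l$ so that $N^Te_l$ is close to $|N|$ on the support of $\pi_l$. Then approximate $(1-2\epsilon)\pi_l\dot c$ by Bernstein polynomials.

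With probability tending to one, Lemma 3 provides $w_l\in\mathbb R^k$ with $|w_l|\le2$ and $h(e_l+w_l/R)\le R+2/R$. Consider the path with intercept $c^\circ$ and slope

$$\theta(u)=P_k\theta^\circ+\frac1R\sum_l(e_l+w_l/R)\int_{u_-}^u\chi_l.$$

For large $n$, its fitted quantiles increase with a margin:

$$\dot c(u)+\hat z_i^T\dot\theta(u)\ge\epsilon\dot c(u)/2\qquad\text{for all }i,u. \tag{S11}$$

We have $|\theta^\circ-P_k\theta^\circ|^2\le\kappa_k\|B\theta^\circ\|^2$ and $\int G^T\theta=\int N^T\dot\theta$. By (S10), the risk of this path is at most

$$L(\xi^\circ)-(1-3\epsilon)A/R+O(R^{-2}).$$

The path has a bounded Lipschitz constant. By (S9), its grid values satisfy the same bound for $\hat L$. They are admissible in Theorem 2.

*Step 2: a spline competitor.* For Theorem 3, let $J=\lceil n^{\nu/(4d+8)}\rceil$. Choose $\gamma>0$, independently of $\epsilon$, so small that

$$k\le m,\qquad k^{\alpha/2}\le n^{\nu/8},\qquad k^\alpha\le J^{\varrho/4}.$$

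Condition (A5) says that $\sum_j\kappa_j\|(I-\mathcal C_J)\phi_j\|^2\le CJ^{-\varrho}$. By the Cauchy–Schwarz inequality,

$$\|(I-\mathcal C_J)Bv\|\le Ck^\alpha J^{-\varrho/2}|v|\le Cn^{-\iota}|v|,\qquad v\in\mathbb R^k.$$

Put $\varphi(\cdot,u)=\mathcal C_JB\theta(u)$. Since $\theta$ is a polynomial of fixed degree with bounded coefficients, all partial derivatives of $\varphi$ of order at most $d+1$ are bounded by $CJ^{d+2}k^{\alpha/2}\le Cn^{3\nu/8}$.

We use the approximation theorem of Lai and Schumaker (2007, Chapter 10). Under (A6), there is $s\in S_d^q(\Delta)$ such that, on every triangle and for $0\le p\le d$, the derivatives of $s-\varphi$ of order $p$ are bounded by $C|\Delta|^{d+1-p}$ times the supremum over $\Omega$ of the derivatives of $\varphi$ of order $d+1$. For $p\le2$, this bound is $O(n^{-5\nu/8})$. The penalty (2.3) at $s$ is therefore $O(n^{-\nu/4})$.

Together with Lemma 2, these bounds show that the $H$-valued map $u\mapsto s(\cdot,u)-\hat B\theta(u)$ has supremum norm and Lipschitz constant $O_p(n^{-\iota})$. The same holds, uniformly in $i$, for the resulting changes in the fitted values.

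For the intercept, take the spline whose B-spline coefficients are the values of $c^\circ$ at the knot averages. It is within $O(h_0)$ of $c^\circ$. Its derivative is a convex combination of nearby difference quotients of $c^\circ$, and so converges uniformly to $\dot c$. By (S11), the spline competitor satisfies (2.2) with probability tending to one. Its penalized loss exceeds the loss in Step 1 by at most $O_p(n^{-\iota})$.

*Step 3: consequences for the estimator.* In Theorem 3, define $\hat\theta_r$ by $\hat B\hat\theta_r=\hat\Pi\hat s(\cdot,u_r)$. In either theorem, comparison with the zero fit, Lemma 1 and (S9) give $\int|\hat\xi|=O_p(1)$. Penalties are nonnegative and $\epsilon$ was arbitrary, so

$$L(\hat\xi)\le L(\xi^\circ)-\{A-o_p(1)\}/R. \tag{S12}$$

The constraints imply $h\{\hat\theta(u')-\hat\theta(u)\}\le\hat c(u')-\hat c(u)$ for $u<u'$. Let $\bar\theta$ be the average of $\hat\theta$ over $\mathscr A$. By Lemma 4, with probability tending to one,

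$$|\hat\theta(u)-\bar\theta|\le\frac CR\Big\{|\hat c(u)|+\int|\hat c|\Big\}\qquad\text{for all }u. \tag{S13}$$

Thus $\int G^T\hat\theta=O_p(1/R)$. Relations (S10) and (S12) give $\int D_u=O_p(1/R)$. Using (S1) and $D_u\ge0$, we obtain

$$\int|\hat c-c^\circ|\to0,\qquad R\int G^T\hat\theta\ge A-o_p(1). \tag{S14}$$

*Step 4: this gain requires a large norm.* For a small fixed $\sigma>0$, let $N_\sigma=N1_{[u_-,u_+-\sigma]}$ and

$$G_\sigma(u)=\{N_\sigma(u-\sigma)-N_\sigma(u)\}/\sigma.$$

Then $\int G_\sigma=0$. Since $N$ is Lipschitz and vanishes at both endpoints, $G_\sigma$ is bounded uniformly in $\sigma$, and $\int|G_\sigma-G|\to0$ as $\sigma\to0$. By (S13) and (S14),

$$R\int G_\sigma^T\hat\theta\ge A-C\int|G_\sigma-G|-o_p(1).$$

On the other hand,

$$\int G_\sigma^T\hat\theta=\frac1\sigma\int_{u_-}^{u_+-\sigma}N(u)^T\{\hat\theta(u+\sigma)-\hat\theta(u)\}\,du.$$

Apply (S4) to these increments, with $j=\lfloor n^{\gamma'}\rfloor$ and $0<\gamma'<\gamma$. The constraints and (S14) yield

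$$R\int G_\sigma^T\hat\theta\le\frac R{R_j}\{A_\sigma+o_p(1)\}+\frac{CR}{\sigma j^{\alpha/2}}\int\|B\hat\theta\|,$$

where

$$A_\sigma=\frac1\sigma\int_{u_-}^{u_+-\sigma}|N(u)|\{c^\circ(u+\sigma)-c^\circ(u)\}\,du\to A\qquad\text{as }\sigma\to0.$$

Now $R/R_j\to\{(1-\gamma)/(1-\gamma')\}^{1/2}<1$. Fixing $\sigma$ small enough, we conclude that, with probability tending to one,

$$\frac1K\sum_r\|\hat B\hat\theta_r\|\ge\frac{n^{\alpha\gamma'/2}}{C\sqrt{\log n}}. \tag{S15}$$

Since $\gamma'<\gamma$ is arbitrary, this is the lower bound in Theorem 2. The upper bound follows from $\|\hat B\theta\|\le Cm^{\alpha/2}|\theta|$ and $\int|\hat\theta|=O_p(1)$.

For Theorem 3, note that $\|\hat s(\cdot,u_r)\|\ge\|\hat B\hat\theta_r\|$. A triangle $\Lambda$ of diameter $|\Lambda|\ge1/K$ meets at most $CK|\Lambda|$ of the lines $u=u_r$, each in a segment of length at most $|\Lambda|$. Equivalence of norms on polynomials of degree $d$, together with the angle condition, gives $\sup_\Lambda\hat s^2\le C|\Lambda|^{-2}\int_\Lambda\hat s^2$. Summing over the triangles,

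$$\frac1K\sum_r\|\hat s(\cdot,u_r)\|^2\le C\|\hat s\|_{L^2(\Omega)}^2.$$

With (S15), this proves Theorem 3 for any $0<\nu'<\alpha\gamma/2$. ∎

## References

Angrist, J., V. Chernozhukov, and I. Fernández-Val (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica 74*, 539–563.

Bakhshi, M., J. Ostrowski, and K. Tikhomirov (2024). On the optimal objective value of random linear programs. arXiv:2401.17530.

Bondell, H. D., B. J. Reich, and H. Wang (2010). Noncrossing quantile regression curve estimation. *Biometrika 97*, 825–838.

Cardot, H., C. Crambes, and P. Sarda (2005). Quantile regression when the covariates are functions. *Journal of Nonparametric Statistics 17*, 841–856.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pp. 84–106. Berlin: Springer.

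Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics 35*, 70–91.

Hu, B., X. Hu, H. Liu, J. You, and J. Cao (2024). Simultaneous functional quantile regression. *Statistica Sinica*. doi:10.5705/ss.202021.0248.

Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics 40*, 3108–3136.

Lai, M.-J. and L. L. Schumaker (2007). *Spline Functions on Triangulations*. Cambridge: Cambridge University Press.

Stojnic, M. (2024). Exact objectives of random linear programs and mean widths of random polyhedrons. arXiv:2403.03637.

Szendrei, T., A. Bhattacharjee, and M. E. Schaffer (2024). Fused LASSO as non-crossing quantile regression. arXiv:2403.14036.

Takeuchi, I., Q. V. Le, T. D. Sears, and A. J. Smola (2006). Nonparametric quantile estimation. *Journal of Machine Learning Research 7*, 1231–1264.

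Thrampoulidis, C., S. Oymak, and B. Hassibi (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Zou, H. and M. Yuan (2008). Composite quantile regression and the oracle model selection theory. *The Annals of Statistics 36*, 1108–1126.
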